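\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\nat}{\,\mathrm{nat}}
\newcommand{\unc}{\,\mathrm{unc}}
\newcommand{\dow}{\,\mathrm{dow}}
\newcommand{\lex}{\,\mathrm{lex}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\diff}{\mathrm{diff}}

\title{Natural revision extends to sets of conditionals\\
and is characterized without naivety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore derived natural revision by one conditional from minimal distance,
conditional preservation and naivety. We extend it to all consistent sets of
conditionals over a finite alphabet, and show that naivety need not be assumed.
Natural revision is the only method that preserves the conditionals, ignores
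unused variables and is hereditary: a result remains a result when the input is
strengthened in a way that it already satisfies. Every method that picks the
closest orders is hereditary, however closeness is measured. Naivety comes out
as a consequence. For one conditional, the minimal-distance orders that
preserve the conditionals form a chain, with natural revision at the naive end.
For any number, natural revision minimizes an ordinal measure of disbelief in
all models at once. It is also still an uncontingent revision in disguise,
with a separate context for each conditional.
\end{abstract}

\section{Introduction}

Nora cannot find her keys.

They are probably in her coat. If not, in her car. If not, at the office.

A colleague sends her a message: between the coat and the office, bet on the
office. He does not mention the car.

The office has to move ahead of the coat, and the car is in the way. Nora can
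lower the coat or raise the office.

\begin{center}
\begin{tabular}{ll}
before the message: & coat, car, office \\
lowering the coat:  & car, office, coat \\
raising the office: & office, coat, car
\end{tabular}
\end{center}

Each choice reverses two comparisons. The first is natural revision, the second
is line-down revision. Liberatore~\cite{Lib23} decides between them by a
principle he calls naivety: scenarios that the message does not concern are
kept as plausible as they can be. His uniqueness theorem singles out natural
revision as the maximally naive one among the revisions that have minimal
distance and preserve the conditionals~\cite[Theorem~13]{Lib23}. Preserving the
conditionals means never reordering two scenarios that the message treats
alike.

Nora can reach the same decision without being naive. She only has to think
about the weather.

Tomorrow it may rain or not. Her three scenarios are really six, equally
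plausible in pairs. Suppose she regards raising the office as a best way of
accepting the message. Her colleague could have said something stronger:
between the coat and the office \emph{with rain tomorrow}, bet on the latter.
Raising the office satisfies this message too. A stronger message only
eliminates competing orders, so raising the office is a best way of accepting
it as well.

But the stronger message is silent both on the car and on the office without
rain. Raising the office swaps these two. It does not preserve the
conditionals. Nora has to lower the coat.

The step from the weaker message to the stronger one is what we call
\emph{heredity}. It involves no distance and no preference for the unmentioned
scenarios. It also does not depend on the number of conditionals.

That matters, because the message has a second line: between the car and the
office, bet on the office again. If Nora naturally revises by the first line
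and then by the second, she ends with office, car, coat. The car has overtaken
the coat, although office, coat, car satisfies both lines with fewer changes.
She should revise by both at once. Revision by sets of conditionals is among
the issues left open in~\cite{Lib23}.

This article defines natural revision by a set of conditionals and proves four
results about it. In all of them the alphabet is finite and the set is
consistent.

\begin{enumerate}
\item \emph{Natural revision is the only revision method that is hereditary,
preserves the conditionals and is unaffected by adding an unused variable}
(Theorem~\ref{main}). Naivety, minimal distance and even the uniqueness of the
result are conclusions. The theorem holds for arbitrary sets, and also for
methods that only accept one conditional. None of the three hypotheses can be
dropped. A second characterization works within a fixed alphabet
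(Theorem~\ref{fixed}).

\item \emph{For one conditional, the minimal-distance orders that preserve the
conditionals form a chain of strictly increasing naivety, from line-down to
natural revision} (Theorem~\ref{chain}). We list all of them. This result uses
the definitions of~\cite{Lib23} unchanged.

\item \emph{Natural revision gives every model the least ordinal position it
has in any order satisfying the set} (Theorem~\ref{least}). Position is a new
measure of disbelief. A new measure is needed, since the one in~\cite{Lib23}
does not give uniqueness for two conditionals (Theorem~\ref{two}).

\item \emph{Natural revision by a set equals uncontingent revision by the same
conditionals, each restricted to an explicit context}
(Theorem~\ref{context}).
\end{enumerate}

The first result replaces the hypotheses of Liberatore's uniqueness theorem:
heredity and independence from the alphabet are not among his. The second
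strengthens that theorem on its own terms. The fourth has his
contingent-context theorem~\cite[Theorem~19]{Lib23} as the case of one
conditional.

Section~\ref{prelim} fixes the notation. Section~\ref{sets} describes revision
by sets and its contexts, Section~\ref{heredity} derives it from heredity, and
Section~\ref{naivety} returns to naivety. Sections~\ref{related}
and~\ref{conclusions} discuss earlier work and what remains open. The formal
statements and their proofs are in the appendices: natural revision in
Appendix~\ref{app-natural}, heredity in Appendix~\ref{app-heredity}, naivety in
Appendix~\ref{app-naivety} and contexts in Appendix~\ref{app-context}.

\section{Preliminaries: orders and sets of conditionals}
\label{prelim}

The set of models of a finite propositional alphabet is $W$. Formulae are
identified with their sets of models.

An \emph{order} is a connected preorder on $W$. It is written as the list
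$R=[R(0)\mid\cdots\mid R(m)]$ of its nonempty equivalence classes, the most
plausible first. Thus $I<_R J$ means that $I$ precedes $J$ and is more
plausible. The union of the classes before $R(k)$ is $R(<k)$, and the
$R$-minimal models of a set $S$ are $\min_R S$.

The order under revision is $C$. The \emph{index} $c(I)$ of a model is the
number of its class in $C$, and $L_t=\{I\mid c(I)\le t\}$. The order $C\lex(E)$
lists first the models of $E$ and then the others, sorting each group as $C$
does.

A conditional $\delta=P>A$ has \emph{verifiers} $V_\delta=P\wedge A$ and
\emph{falsifiers} $F_\delta=P\wedge\neg A$. The models of $\neg P$ are
\emph{indifferent} to it. We always require $V_\delta\neq\emptyset$. Only these
sets matter, so we also write $\delta$ as $V_\delta\rhd F_\delta$. Any two
disjoint sets $V\ne\emptyset$ and $F$ make a conditional, namely $(V\vee F)>V$.

An order satisfies $P>A$ if its minimal models of $P$ are models of $A$.
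Equivalently, each falsifier is strictly preceded by some verifier. A set
$\Delta$ of conditionals is \emph{consistent} if some order satisfies all its
members. A set $\Gamma$ \emph{entails} $\Delta$ if every order that satisfies
$\Gamma$ satisfies $\Delta$.

Two models are \emph{$\Delta$-alike} if, for each $\delta\in\Delta$, they both
verify it, both falsify it or are both indifferent to it. An order
\emph{preserves the conditionals} of $C$ over $\Delta$ if it compares
$\Delta$-alike models as $C$ does.

The symmetric difference of two orders, seen as sets of pairs $I\le J$, is
$\diff(C,R)$. An order $C'$ is \emph{between} $C$ and $R$ if
$\diff(C,C')\subseteq\diff(C,R)$: on each ordered pair, it agrees with $C$ or
with $R$. An order $R$ satisfying $\Delta$ has \emph{minimal distance} if no
other order satisfying $\Delta$ is between $C$ and $R$. For one conditional,
preservation and minimal distance are the notions of~\cite{Lib23}.

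Let $\delta=V\rhd F$. Let $v$ and $v'$ be the least and the greatest index in
$V$, and $f$ the least index in $F$. The natural, uncontingent and line-down
revisions of~\cite{Lib23} can be written as follows.
\begin{align}
C\nat(\delta)&=C\lex(L_v\setminus F) \label{eq-nat}\\
C\unc(\delta)&=C\lex(L_{v'}\setminus F) \label{eq-unc}\\
C\dow(\delta)&=C\lex(L_{f-1}\cup{\textstyle\min_C V}) \label{eq-dow}
\end{align}
The last formula is for when $C$ does not satisfy $\delta$. If it does,
line-down revision leaves $C$ as it is.

\section{Revising by a set of conditionals}
\label{sets}

\subsection{Natural revision}

The revised order is built from the top, one class at a time. A conditional is
pending until one of its verifiers is placed. While it is pending, its
falsifiers have to wait. The unplaced models that do not have to wait are free.

\begin{quote}\em
The next class consists of the free models that were most plausible before the
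revision.\footnote{Definition~\ref{def-natural}.}
\end{quote}

With the two-line message, the coat and the car both wait. The office is placed
first and releases them. They follow in their old order: office, coat, car.

For one conditional this rule gives the natural revision
of~\cite{Lib23}.\footnote{Theorem~\ref{extends}.} For any consistent set, the
result satisfies the set, preserves the conditionals and has minimal
distance.\footnote{Theorem~\ref{properties}.} When all models are equivalent in
$C$, each step takes all free models, which is Pearl's System~Z~\cite{Pea90}.

\subsection{Uncontingent revision}

Uncontingent revision makes the falsifiers of a conditional wait for all its
verifiers. This amounts to a natural revision by a larger set, in which
$V\rhd F$ is replaced by the conditionals $\{J\}\rhd F$ for $J\in V$. We take
this as the definition for sets, whenever the larger set is consistent. On one
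conditional it agrees with~\eqref{eq-unc}.\footnote{Definition~\ref{def-unc}
and Theorem~\ref{extends}.}

\subsection{The contingent contexts}

The reduction in the opposite direction is the one found by Liberatore: natural
revision by $P>A$ is uncontingent revision by $Q>A$, where $Q$ contains the
models of $P$ down to the index of the best verifier.

With several conditionals, the best verifier may be unusable, because it waits
for another conditional. Cutting each premise at some class of $C$ then fails,
wherever the cuts are made.\footnote{Example after Theorem~\ref{context}.}

What counts is how far down $C$ one is forced to go before a verifier can be
placed. The context of a conditional comprises its falsifiers down to that
depth and its first reachable verifiers. With these contexts, natural and
uncontingent revision coincide again.\footnote{Definition~\ref{def-context} and
Theorem~\ref{context}.}

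The revision can also be carried out by single conditionals, at most as many as
the set contains. In general they are not members of the set: each combines all
conditionals still pending.\footnote{Theorem~\ref{sequence}.}

\section{The principle of heredity}
\label{heredity}

\subsection{The principle}

Minimal change selects, among the orders that satisfy the input, those closest
to $C$. Closeness could be measured by counting changed pairs, by weighing
them, by set inclusion or in many other ways. As long as the measure does not
depend on the input, the selection obeys one rule.

\begin{quote}\em
An order selected for an input is also selected for every stronger input that
it satisfies.\footnote{Definition~\ref{def-method}.}
\end{quote}

The reason is that the order is still a candidate, and has no new competitors.
This is Chernoff's condition on choice functions~\cite{Che54}, applied to the
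choice of an order. It is all we retain of minimal change.

\subsection{Natural revision, from heredity}

Consider a selected order, cut it after some class, and take two models that
are free at the cut. The input can be strengthened so that the two become
alike. They are made falsifiers of the conditionals that are already verified,
and indifferent to the pending ones. If the order satisfies the stronger input,
heredity selects it again. Preservation then forces it to compare the two
models as $C$ does. An order that always sorts the free models as $C$ does is
natural revision.

The stronger input may fail for one reason only: one of the two models was
needed as a verifier. An unused variable, like tomorrow's rain, removes this
obstacle. It gives each model a twin that verifies in its
place.\footnote{Lemma~\ref{twins} and Theorem~\ref{main}.}

As a result, the choice of a measure of closeness is immaterial. If the closest
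orders always preserve the conditionals, then natural revision is the single
closest order whenever some variable is
unused.\footnote{Corollary~\ref{closeness}.}

Inclusion of differences is not such a measure. For
$C=[K\mid I\mid J,J']$ and the conditional $\{J,J'\}\rhd\{K\}$, the order
$[J\mid K\mid I\mid J']$ has minimal distance but separates $J$ from $J'$.
Discarding the orders that violate preservation repairs this, but loses
heredity. That is why line-down revision is still a candidate in~\cite{Lib23}.

\subsection{A fixed alphabet}

Without an unused variable, heredity and preservation admit other
methods.\footnote{Theorem~\ref{independent}.} The role of that variable can be
taken by \emph{steadiness}: an agent who is partway to the revised order, and
revises by the same input, arrives at the same place.

Natural revision is the only single-valued revision that is steady and meets
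three further conditions. It does nothing if the input already holds. It keeps
the ties between alike models. It gives the same result for two inputs if each
result satisfies the other input.\footnote{Theorem~\ref{fixed}.} Again, none of
the conditions says where the indifferent models should go.

\section{Naivety as a consequence}
\label{naivety}

\subsection{One conditional}

Lowering the coat and raising the office are two extremes. With more scenarios
in between, the coat and the office could meet anywhere along the way.

Nothing else is possible. A minimal-distance order that preserves the
conditionals is determined by the meeting point. The lower that point, the
stronger the indifferent models. Natural revision is therefore strictly more
naive than every other such order.\footnote{Theorem~\ref{chain}.}

\subsection{Many conditionals}

With two conditionals, the models indifferent to both may be too few to tell
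the candidates apart.\footnote{Theorem~\ref{two}.} We measure the disbelief in
every model instead.

The position of a model is the cost of going through the revised order until
reaching it. A class costs $\omega^i$, where $i$ is the greatest index in it.
Costs are added as ordinals, so that a cheap class before an expensive one is
absorbed: passing models that were more plausible anyway costs
nothing.\footnote{Definition~\ref{def-position}.}

Initially the coat, the car and the office have positions $1$, $\omega$ and
$\omega^2$. Lowering the coat changes them to $\omega^2+1$, $\omega$ and
$\omega^2$. Raising the office gives the same values, except that the car
worsens to $\omega^2+\omega$.

The comparison always comes out this way. No order that satisfies the input
gives any model a smaller position than natural revision
does.\footnote{Theorem~\ref{least}.} On the chain of the previous subsection,
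position and the naivety of~\cite{Lib23} rank the orders identically.

\section{Related work}
\label{related}

Natural revision by a formula is due to Boutilier~\cite{Bou96}.
Hansson~\cite{Han92} proposed revising by a conditional by moving to the
closest states that satisfy it. The following works are the nearest to ours.

\subsection{Liberatore, Natural revision is contingently-conditionalized
revision, 2023}

Naivety, uncontingent and line-down revision, and the contingent context all
come from~\cite{Lib23}, which treats one conditional at a time. The proof of
its uniqueness theorem starts from a competitor that is at least as naive as
natural revision, and concludes that the two are equal. Competitors of
incomparable naivety are not considered. Theorem~\ref{chain} shows that none
exists.

\subsection{Chandler and Booth, Revision by conditionals, 2020}

Chandler and Booth~\cite{CB20} obtained the order~\eqref{eq-nat} earlier, in
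that lexicographic form. They minimize the number of changed pairs under the
constraint that the models of $P\rightarrow A$ keep their order. This
constraint ties the indifferent models to the verifiers, and is derived rather
than assumed here. The same authors characterize natural, restrained and
lexicographic revision jointly by independence postulates~\cite{CB19}, and
revise by sets through order aggregation~\cite{CB25}. The inputs are plain
formulae in both cases.

\subsection{Kern-Isberner and others, conditional preservation, 1999--2025}

For one conditional, preservation is Kern-Isberner's postulate
CR5~\cite{Ker99}. Revisions by sets of conditionals are studied by
Kern-Isberner~\cite{Ker04}, by Weydert~\cite{Wey12}, and by Kern-Isberner,
Sezgin and Beierle~\cite{KSB23}. Principles linking the revisions of different
priors by different inputs are proposed in~\cite{KHSB25}. These approaches
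compute with numerical ranks. Our postulates only mention orders, and leave one
operator.

\subsection{Pearl, System Z, 1990, and greedy orderings}

Pearl~\cite{Pea90} showed that a consistent set of conditionals has a pointwise
least ranking. This is Theorem~\ref{least} when all models are equivalent in
$C$. The combination of conditionals in Theorem~\ref{sequence} is Adams'
quasi-conjunction~\cite{Ada75}.

Repeatedly taking the best available elements is an old idea outside belief
revision. Requirements of the form $V\rhd F$ on linear orders describe
antimatroids~\cite{MR16}, on which the greedy algorithm solves bottleneck
problems~\cite{BF90}. The statement about depth in Theorem~\ref{least} is of
that kind. Biased constraint demotion in phonology~\cite{PT04} builds ranked
classes in a similar way. We claim no novelty for the greedy rule as an
algorithm. The contribution is that the postulates force it.

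\section{Conclusions}
\label{conclusions}

Natural revision applies to every consistent set of conditionals over a finite
alphabet. It keeps minimal distance, conditional preservation and a contingent
context for each conditional.

Its naivety follows from heredity, preservation and independence from the
alphabet. Whoever prefers a different revision gives up one of the three.
Line-down and uncontingent revision by one conditional keep the last two, and
therefore give up heredity.

The same postulates cannot be carried over to inputs that deny conditionals.
Two negated conditionals already make heredity and preservation
incompatible.\footnote{Theorem~\ref{negated}.} Which weakening suits such
inputs is open. So is the treatment of inconsistent sets, and a description of
all hereditary methods that preserve the conditionals when every variable is in
use.

\appendix

\section{Natural revision}
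\label{app-natural}

The models that are \emph{free} after a set $S\subseteq W$ are
\[
\free_\Delta(S)=\{I\notin S \mid
V_\delta\cap S\neq\emptyset
\text{ for every }\delta\in\Delta\text{ with }I\in F_\delta\}.
\]
The subscript is omitted when it is $\Delta$. A free model remains free when
$S$ grows, as long as it is not itself added to $S$.

\begin{lemma}
\label{free}
An order $R$ satisfies $\Delta$ if and only if $R(k)\subseteq\free(R(<k))$ for
all $k$. If $\Delta$ is consistent and $S\neq W$, then $\free(S)\neq\emptyset$.
\end{lemma}

\begin{proof}
The first claim restates that each falsifier is strictly preceded by a
verifier. For the second, let $R$ satisfy $\Delta$ and let
$I\in\min_R(W\setminus S)$. All models strictly preceding $I$ are in $S$, so
$I\in\free(S)$.
\end{proof}

By the lemma, the following construction produces nonempty classes until $W$ is
exhausted.

\begin{definition}
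\label{def-natural}
The \emph{natural revision} $C\nat(\Delta)$ of $C$ by a consistent set $\Delta$
is the order $N$ given by $N(k)=\min_C\free(N(<k))$ for $k=0,1,\ldots$
\end{definition}

\begin{definition}
\label{def-unc}
Let $\Delta^u=\{\{J\}\rhd F_\delta\mid\delta\in\Delta,\ J\in V_\delta\}$. If
$\Delta^u$ is consistent, the \emph{uncontingent revision} $C\unc(\Delta)$ is
$C\nat(\Delta^u)$.
\end{definition}

\begin{theorem}
\label{extends}
For every conditional $\delta$, the orders $C\nat(\{\delta\})$ and
$C\unc(\{\delta\})$ are those in~\eqref{eq-nat} and~\eqref{eq-unc}.
\end{theorem}

\begin{proof}
Let $\delta=V\rhd F$. Both $\{\delta\}$ and $\{\delta\}^u$ are satisfied by
$C\lex(V)$. For $\{\delta\}$, the free models are the unplaced models outside
$F$ until a verifier is placed. The construction therefore starts by listing
$L_v\setminus F$ in the order of $C$. All remaining models are then free, and
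follow in the order of $C$. For $\{\delta\}^u$, the first phase lasts until all
of $V$ is placed, and lists $L_{v'}\setminus F$.
\end{proof}

\begin{theorem}
\label{properties}
Let $\Delta$ and $\Gamma$ be consistent, and let $N=C\nat(\Delta)$.
\begin{enumerate}
\item $N$ satisfies $\Delta$ and preserves the conditionals of $C$ over
$\Delta$.
\item (Vacuity) If $C$ satisfies $\Delta$, then $N=C$.
\item (Reciprocity) If $N$ satisfies $\Gamma$ and $C\nat(\Gamma)$ satisfies
$\Delta$, then $C\nat(\Gamma)=N$.
\item (Steadiness) If $C'$ is between $C$ and $N$, then $C'\nat(\Delta)=N$.
\item $N$ has minimal distance.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Satisfaction follows from Lemma~\ref{free}. Two $\Delta$-alike models become
free at the same step. If their indices are equal they are placed together.
Otherwise the one of smaller index is placed first.

2. The class $C(k)$ is $\min_C(W\setminus C(<k))$ and is contained in
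$\free(C(<k))$. Hence it is $\min_C\free(C(<k))$.

3. Let $N'=C\nat(\Gamma)$, and assume by induction that $N$ and $N'$ have the
same first $k$ classes, with union $S\ne W$. By Lemma~\ref{free},
$N(k)\subseteq\free_\Gamma(S)$ and $N'(k)\subseteq\free_\Delta(S)$. The two
free sets therefore have the same least index, and each of $N(k)$ and $N'(k)$
is contained in the other.

4. The models of $N(k)$ are equivalent to each other, and strictly precede the
rest of $\free(N(<k))$, both in $C$ and in $N$. The same then holds in $C'$.
Thus $N(k)=\min_{C'}\free(N(<k))$ for all $k$.

5. If $R$ satisfies $\Delta$ and is between $C$ and $N$, then
$R=R\nat(\Delta)=N$ by 2 and 4.
\end{proof}

\section{Heredity}
\label{app-heredity}

Fix $n\in\{1,2,\ldots,\infty\}$. An \emph{input} is a consistent set of at most
$n$ conditionals. The setting of~\cite{Lib23} is $n=1$.

Two models are \emph{twins} for a variable $z$ if they differ only on $z$. The
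variable is \emph{unused} by $C$ and $\Delta$ if twins are always equivalent in
$C$ and $\Delta$-alike. If $z$ is a new variable, then $S^z$ is the set of the
extensions to $z$ of the models in $S$. The order $R^z$ has classes $R(k)^z$,
and $\Delta^z$ consists of the conditionals $V_\delta^z\rhd F_\delta^z$. These
are the same formulae, read over the larger alphabet.

\begin{definition}
\label{def-method}
A \emph{revision method} $M$ assigns to every order $C$ and input $\Delta$,
over every finite alphabet, a nonempty set $M(C,\Delta)$ of orders satisfying
$\Delta$. It may have the following properties.
\begin{description}
\item[Heredity.] If $R\in M(C,\Delta)$ satisfies an input $\Gamma$ that entails
$\Delta$, then $R\in M(C,\Gamma)$.
\item[Preservation.] Every $R\in M(C,\Delta)$ preserves the conditionals of $C$
over $\Delta$.
\item[Alphabet independence.] If $R\in M(C,\Delta)$ and $z$ is a new variable,
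then $R^z\in M(C^z,\Delta^z)$.
\end{description}
\end{definition}

The main step concerns a single order.

\begin{lemma}
\label{twins}
Let some variable $z$ be unused by $C$ and $\Delta$, and let $R$ satisfy
$\Delta$. Assume that $R$ preserves the conditionals of $C$ over every $\Gamma$
such that $|\Gamma|\le|\Delta|$, $\Gamma$ entails $\Delta$, and $R$ satisfies
$\Gamma$. Then $R=C\nat(\Delta)$.
\end{lemma}

\begin{proof}
Taking $\Gamma=\Delta$ shows that twins are equivalent in $R$.

Fix a class $R(k)$, and let $S=R(<k)$ and $I,J\in\free(S)$. We show that $R$
and $C$ compare $I$ and $J$ in the same way. The twin of a model of $\free(S)$
is in $\free(S)$, and is equivalent to it in both orders. We may therefore
assume that $z$ is false in $I$ and in $J$.

For each $\delta=V\rhd F$ in $\Delta$, let $V'=V\setminus\{I,J\}$ and
\[
\delta'=
\begin{cases}
V'\rhd(F\cup\{I,J\}) & \text{if }V\cap S\neq\emptyset,\\
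V'\rhd F             & \text{if }V\cap S=\emptyset.
\end{cases}
\]
If $I$ or $J$ is in $V$, then its twin is in $V'$. Hence every model of $V$ is
equivalent in $R$ to a model of $V'$. In particular $V'\neq\emptyset$, and
$\delta'$ is a conditional. The set $\Gamma=\{\delta'\mid\delta\in\Delta\}$ has
at most $|\Delta|$ members, and has three further properties.

\emph{It entails $\Delta$.} Passing from $\delta$ to $\delta'$ only removes
verifiers and adds falsifiers.

\emph{It is satisfied by $R$.} Each model of $F$ is strictly preceded by a
model of $V$, and so by one of $V'$. In the first case, $I$ and $J$ are outside
$S$, so they are strictly preceded by the models of $V\cap S\subseteq V'$.

\emph{It makes $I$ and $J$ alike.} In the first case both falsify $\delta'$. In
the second case neither is in $F$, because both are free after $S$. Both are
then indifferent to $\delta'$.

By the assumption on $R$, it compares $I$ and $J$ as $C$ does. Thus $R$ and $C$
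coincide on $\free(S)$. Since $R(k)\subseteq\free(S)\subseteq W\setminus S$,
\[
R(k)={\textstyle\min_R}\,\free(S)={\textstyle\min_C}\,\free(S).
\]
This holds for all $k$, and is the recursion of Definition~\ref{def-natural}.
\end{proof}

\begin{theorem}
\label{main}
For every $n\in\{1,2,\ldots,\infty\}$, a revision method $M$ satisfies
heredity, preservation and alphabet independence if and only if
\[
M(C,\Delta)=\{C\nat(\Delta)\}
\]
for all orders $C$ and inputs $\Delta$. Heredity and preservation alone imply
this equality whenever some variable is unused by $C$ and $\Delta$.
\end{theorem}

\begin{proof}
Natural revision satisfies preservation by Theorem~\ref{properties}. Heredity
follows from reciprocity, since $C\nat(\Gamma)$ satisfies $\Delta$ when
$\Gamma$ entails $\Delta$. Alphabet independence follows by induction on the
classes from $\free_{\Delta^z}(S^z)=\free_\Delta(S)^z$ and
$\min_{C^z}S^z=(\min_C S)^z$.

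Conversely, let $M$ satisfy heredity and preservation, and let
$R\in M(C,\Delta)$. Every $\Gamma$ as in Lemma~\ref{twins} is an input. By
heredity $R\in M(C,\Gamma)$, so $R$ preserves the conditionals over $\Gamma$.
If some variable is unused, the lemma gives $R=C\nat(\Delta)$.

Assume now alphabet independence, with no condition on $C$ and $\Delta$. For a
new variable $z$, we have $R^z\in M(C^z,\Delta^z)$, and $z$ is unused by $C^z$
and $\Delta^z$. Therefore $R^z=C^z\nat(\Delta^z)=(C\nat(\Delta))^z$, which
implies $R=C\nat(\Delta)$.
\end{proof}

\begin{corollary}
\label{closeness}
Fix $C$ and any binary relation $\sqsubset$ on orders. Call $R$ \emph{closest}
for $\Delta$ if it satisfies $\Delta$ and no $R'\sqsubset R$ does. Assume that,
for every input, closest orders exist and all preserve the conditionals of $C$
over that input. Then $C\nat(\Delta)$ is the only closest order for every input
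$\Delta$ such that some variable is unused by $C$ and $\Delta$.
\end{corollary}

\begin{proof}
An order that is closest for $\Delta$ is closest for every input that it
satisfies and that entails $\Delta$. Lemma~\ref{twins} applies.
\end{proof}

\begin{theorem}
\label{independent}
Any two of the three properties in Theorem~\ref{main} are satisfied by a method
other than natural revision.
\end{theorem}

\begin{proof}
\emph{Without preservation.} Return all orders that satisfy the input.

\emph{Without heredity.} Use line-down revision on singletons and natural
revision on the other inputs. Formula~\eqref{eq-dow} commutes with adding a
variable. It preserves the conditionals, because the set it puts first consists
of an initial part of the indifferent models and an initial part of the
verifiers.

\emph{Without alphabet independence.} If $C$ has ties, use natural revision.
Otherwise consider the orders without ties that satisfy $\Delta$. Some exist,
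since breaking ties does not affect the strict comparisons. Return the one
whose sequence of indices, read from the last model to the first, is
lexicographically greatest. This criterion does not depend on $\Delta$, so the
method is hereditary. If two $\Delta$-alike models were reversed with respect
to $C$, exchanging them would keep $\Delta$ satisfied and increase the
sequence. So the method preserves the conditionals.

On $C=[I_0\mid I_1\mid I_2\mid I_3]$ and $\{I_2\}\rhd\{I_0\}$, all three
methods return $[I_2\mid I_0\mid I_1\mid I_3]$, the first among other orders.
Natural revision is $[I_1\mid I_2\mid I_0\mid I_3]$.
\end{proof}

The next characterization stays within one alphabet, and only requires the part
of preservation that concerns ties.

\begin{theorem}
\label{fixed}
Fix a finite alphabet. Let $*$ map every order $C$ and input $\Delta$ to one
order $C*\Delta$ satisfying $\Delta$. Then $*$ is natural revision if and only
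if the following conditions hold.
\begin{description}
\item[Vacuity.] If $C$ satisfies $\Delta$, then $C*\Delta=C$.
\item[Reciprocity.] If $C*\Delta$ satisfies $\Gamma$ and $C*\Gamma$ satisfies
$\Delta$, then $C*\Delta=C*\Gamma$.
\item[Steadiness.] If $C'$ is between $C$ and $C*\Delta$, then
$C'*\Delta=C*\Delta$.
\item[Indifference.] Models that are $\Delta$-alike and equivalent in $C$ are
equivalent in $C*\Delta$.
\end{description}
\end{theorem}

\begin{proof}
Natural revision meets the conditions by Theorem~\ref{properties}. Conversely,
assume them and let $R=C*\Delta$.

Split each class of $R$ according to $C$. The resulting order $R^\circ$
satisfies $\Delta$ and is between $C$ and $R$. Steadiness and vacuity give
$R=R^\circ*\Delta=R^\circ$. All models of a class $R(k)$ therefore have the
same index, which we call $w_k$.

Suppose $R\neq C\nat(\Delta)$. Then some $R(k)$ differs from
$\min_C\free(R(<k))$, while being contained in $\free(R(<k))$. So there are
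$k<l$ and $J\in R(l)\cap\free(R(<k))$ with $w_l\le w_k$. Choose them with $l-k$
as small as possible. For $k<j<l$, the model $J$ is free after $R(<j)$, so
$w_j<w_l$ by minimality.

Let $X=R(k)$ and $Y=R(l)$. Let $\vec Z$ be the possibly empty list of the
classes in between, and $Z$ their union. Define two orders $C'$ and $T$ and a
conditional $\gamma$ as follows. The omitted classes are those of $R$, and
$Y\setminus\{J\}$ is dropped from $T$ if empty.
\begin{align*}
R &=[\cdots\mid X\mid\vec Z\mid Y\mid\cdots]\\
C'&=[\cdots\mid\vec Z\mid X\cup Y\mid\cdots]\\
T &=[\cdots\mid X\cup\{J\}\mid\vec Z\mid Y\setminus\{J\}\mid\cdots]\\
\gamma&=(X\cup\{J\})\rhd(Z\cup(Y\setminus\{J\}))
\end{align*}

\emph{First, $C'*\Delta=R$.} The order $C'$ differs from $R$ by putting $Z$
strictly before $X$, and by containing the pairs $I\le K$ with $I\in Y$ and
$K\in X$. In both respects it agrees with $C$, since $w_j<w_l\le w_k$ for
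$k<j<l$. It is therefore between $C$ and $R$, and steadiness applies.

\emph{Second, $C'*\{\gamma\}=T$.} The verifiers of $\gamma$ are equivalent in
$C'$. By indifference they are equivalent in $C'*\{\gamma\}$. As this order
satisfies $\gamma$, it puts all verifiers strictly before all falsifiers. So
does $T$, which agrees with $C'$ on every other pair. Hence $T$ is between $C'$
and $C'*\{\gamma\}$. Steadiness and vacuity give
$C'*\{\gamma\}=T*\{\gamma\}=T$.

The order $R$ satisfies $\gamma$ because $X$ precedes $Z\cup Y$. The order $T$
satisfies $\Delta$ because $J$ is free after $R(<k)$, and every other model
keeps all the strict predecessors it has in $R$. Reciprocity on $C'$ gives
$R=T$. This is a contradiction, since $J$ is equivalent to the models of $X$ in
$T$ but not in $R$.
\end{proof}

Finally, suppose that inputs may contain negated conditionals. An order
satisfies $\neg\delta$ if it does not satisfy $\delta$. Two models are alike
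for $\neg\delta$ if they are alike for $\delta$.

\begin{theorem}
\label{negated}
If consistent sets of two negated conditionals are allowed as inputs, no
revision method satisfies heredity and preservation.
\end{theorem}

\begin{proof}
For disjoint nonempty sets, write $V\unrhd F$ for $\neg(F\rhd V)$. It says that
some model of $V$ is less than or equal to every model of $F$. Over two
variables, let $C=[I,I'\mid J,J']$ and
\begin{align*}
\Delta&=\{\,\{I,I'\}\unrhd\{J,J'\},\ \{J,J'\}\unrhd\{I,I'\}\,\},\\
\Gamma&=\{\,\{I\}\unrhd\{I',J,J'\},\ \{J\}\unrhd\{I,I',J'\}\,\}.
\end{align*}
Preservation over $\Delta$ keeps the two ties of $C$, so the only possible
result for $\Delta$ is the order with a single class. This order satisfies
$\Gamma$, which entails $\Delta$. By heredity it is a result for $\Gamma$. But
$I'$ and $J'$ are $\Gamma$-alike and $I'<_C J'$, against preservation.
\end{proof}

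\section{Naivety}
\label{app-naivety}

Following~\cite{Lib23}, the \emph{strength} of a model is the pair
\[
\sigma_R(I)=\langle\{J\mid I<_R J\},\{J\mid I\le_R J\}\rangle.
\]
An order $R'$ is \emph{at least as naive} as $R$ if
$\sigma_R(I)\subseteq\sigma_{R'}(I)$ holds componentwise for all indifferent
models $I$. It is \emph{strictly more naive} if, in addition, one of the
inclusions is strict.

If $C$ satisfies a conditional, then $C$ is the only order of minimal distance.
The following theorem covers the other case.

\begin{theorem}
\label{chain}
Let $C$ not satisfy $\delta=V\rhd F$, so that $f\le v$. Let $U$ be the set of
indifferent models and $G=\min_C V$. For $f-1\le t\le v$, let
\[
E_t=(U\cap L_t)\cup G, \qquad R_t=C\lex(E_t).
\]
\begin{enumerate}
\item The minimal-distance orders for $\delta$ that preserve the conditionals
are exactly the orders $R_t$. This holds whether distance is minimized among
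all orders satisfying $\delta$ or only among those that also preserve the
conditionals.
\item If $s<t$ and $E_s\neq E_t$, then $R_t$ is strictly more naive than $R_s$.
\item $R_{f-1}$ is line-down revision and $R_v$ is natural revision. The number
of distinct orders $R_t$ is one plus the number of classes among
$C(f),\ldots,C(v)$ that meet $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The set $E_t$ contains $G$ and is disjoint from $F$, so $R_t$ satisfies
$\delta$. It consists of an initial part of $U$ and an initial part of $V$, so
$R_t$ preserves the conditionals. Moreover, $R_t$ and $C$ compare two models
differently exactly when they are some $I$ and $K$ with
\begin{equation}
\label{changed}
I\in E_t,\qquad K\notin E_t,\qquad c(K)\le c(I),
\end{equation}
and in this case $I<_{R_t}K$.

\emph{Claim: if $R$ satisfies $\delta$ and preserves the conditionals, then
some $R_t$ is between $C$ and $R$.} By preservation $G=\min_R V$. Thus $G$ lies
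in one class of $R$, strictly before all of $F$. Let $t$ be the greatest number
from $f$ to $v$ such that some $I'\in U\cap C(t)$ has $I'\le_R G$. If there is
none, let $t=f-1$. It suffices to prove $I<_R K$ for all $I$ and $K$ as
in~\eqref{changed}. Note that $K\notin V$, because $c(K)\le v$ and $K\notin G$.

Let $I\in G$. If $K\in F$, then $I<_R K$ was just shown. If $K\in U$, then
$t<c(K)\le v$, and $I<_R K$ holds by the choice of $t$.

Let $I\in U$. Then $c(K)\le c(I)\le t$, so $K\notin U$ and hence $K\in F$. This
implies $t\ge f$, so $I'$ exists. Preservation gives
$I\le_R I'\le_R G<_R K$. The claim is proved.

By the claim, an order that is minimal among the preserving ones is some $R_t$.
It remains to show that each $R_t$ is minimal among all orders satisfying
$\delta$. Let $R$ satisfy $\delta$ and be between $C$ and $R_t$. It preserves
the conditionals because $R_t$ does. The claim gives $s$ with
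\[
\diff(C,R_s)\subseteq\diff(C,R)\subseteq\diff(C,R_t).
\]
Suppose that a model $I$ is in exactly one of $E_s$ and $E_t$. Then $I\in U$
and $f\le c(I)\le v$. We use~\eqref{changed}. If $I\in E_s$, then $R_s$ changes
the comparison of $I$ with $\min_C F$ and $R_t$ does not. If $I\in E_t$, then
$R_s$ changes the comparison of $I$ with $G$ and $R_t$ does not. Both cases
contradict the inclusion. So $E_s=E_t$, the three differences are equal, and
$R=R_t$.

2. In $C\lex(E)$, the strength of $I\in E$ is $\sigma_C(I)$ with $W\setminus E$
added to both components. The strength of $I\notin E$ is $\sigma_C(I)$ with $E$
removed from both. Let $D=E_t\setminus E_s$, whose models have index greater
than $s$ and at most $t$.

If $I\in U\cap E_s$, then $D$ is contained in both components of $\sigma_C(I)$.
If $I\in U\setminus E_t$, then $D$ is disjoint from both. Either way,
$\sigma_{R_s}(I)=\sigma_{R_t}(I)$. If $I\in D$, then
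$\sigma_{R_s}(I)\subseteq\sigma_C(I)\subseteq\sigma_{R_t}(I)$. The first
inclusion is strict, because $G$ is removed from the second component.

3. We have $E_{f-1}=L_{f-1}\cup G$ and $E_v=L_v\setminus F$, the sets
in~\eqref{eq-dow} and~\eqref{eq-nat}. The set $E_t$ differs from $E_{t-1}$
exactly when $C(t)$ meets $U$. Different sets give different orders by part~2.
\end{proof}

For a set of conditionals, the direct reading of naivety compares the strengths
of the models that are indifferent to all of them. It does not give uniqueness.

\begin{theorem}
\label{two}
For some order and some consistent set of two conditionals, two different
orders are maximally naive among the minimal-distance orders that preserve the
conditionals.
\end{theorem}

\begin{proof}
Over three variables, let $C=[I_0\mid I_1\mid I_2\mid X\mid K]$, where $X$ has
four models. Let $\Delta=\{\{I_2\}\rhd\{I_0\},\ \{I_1\}\rhd\{K\}\}$. The models
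of $X$ are the indifferent ones, and no other two models are alike.

Given an order $R$ satisfying $\Delta$, list $I_0,I_1,I_2$ as $R$ does, then
$X$, then $K$. The result satisfies $\Delta$ and is between $C$ and $R$. All
minimal-distance orders therefore have this form. They all preserve the
conditionals, and they are all equally naive.

Two of them are $[I_1\mid I_2\mid I_0\mid X\mid K]$ and
$[I_2\mid I_0\mid I_1\mid X\mid K]$. Indeed, an order between $C$ and the first
has $I_1<I_2$, and an order between $C$ and the second has $I_0<I_1$. In both
cases it ends with $X$ and $K$, and the requirement $I_2<I_0$ determines it.
\end{proof}

\begin{definition}
\label{def-position}
Let $w_j$ be the greatest index of a model of $R(j)$. The \emph{position} and
the \emph{depth} of a model $I\in R(k)$ are
\[
p_R(I)=\omega^{w_0}+\omega^{w_1}+\cdots+\omega^{w_k},
\qquad
d_R(I)=\max\{w_0,\ldots,w_k\},
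\]
where $+$ is ordinal addition.
\end{definition}

Ordinal addition is associative, monotone in its left argument and strictly
monotone in its right one. Also, $\omega^a+\omega^b=\omega^b$ when $a<b$. It
follows that $I\le_R J$ if and only if $p_R(I)\le p_R(J)$, and that $d_R(I)$ is
the leading exponent of $p_R(I)$.

\begin{theorem}
\label{least}
Let $\Delta$ be consistent and $N=C\nat(\Delta)$. For every order $R$
satisfying $\Delta$ and every model $I$,
\[
p_N(I)\le p_R(I)\qquad\text{and}\qquad d_N(I)\le d_R(I).
\]
If $R\neq N$, the first inequality is strict for some model.
\end{theorem}

\begin{proof}
We prove the first inequality by induction on the class of $I$ in $R$. Let
$I\in N(k)$, and let $j\le k$ be least such that $I\in\free(N(<j))$. At steps
$j,\ldots,k-1$, the model $I$ is free and is not chosen. The classes placed at
these steps thus have index less than $c(I)$, and their terms are absorbed:
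\[
p_N(I)=\alpha+\omega^{c(I)},
\]
where $\alpha=0$ if $j=0$, and otherwise $\alpha$ is the position in $N$ of the
models of $N(j-1)$.

If $j=0$, then $p_N(I)=\omega^{c(I)}\le p_R(I)$.

If $j>0$, then $I$ is not free after $N(<j-1)$. It falsifies some
$\delta\in\Delta$ that has no verifier in $N(<j-1)$. Every $J\in V_\delta$ then
has $p_N(J)\ge\alpha$. Since $R$ satisfies $\delta$, some such $J$ has
$J<_R I$. The induction hypothesis applies to it, and
\[
p_R(I)\ge p_R(J)+\omega^{c(I)}\ge p_N(J)+\omega^{c(I)}
\ge\alpha+\omega^{c(I)}=p_N(I).
\]

The inequality on depths follows by taking leading exponents. If all positions
are equal then $R=N$, because positions determine the order.
\end{proof}

In the order $R_t$ of Theorem~\ref{chain}, the position of $I$ is
$\omega^{c(I)}$ if $I\in E_t$, and $\omega^v+\omega^{c(I)}$ otherwise. Adding
models to $E_t$ strictly lowers their positions and leaves the others
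unchanged. On that chain, smaller positions and greater naivety are the same
relation.

\section{Contingent contexts}
\label{app-context}

\begin{definition}
\label{def-context}
Let $\Delta$ be consistent and $\delta\in\Delta$. Consider all pairs of an
order $R$ satisfying $\Delta$ and a model $J\in V_\delta$. Let $h_\delta$ be
the least value of $d_R(J)$. Let $G_\delta$ be the set of the models $J$ in the
pairs that minimize $p_R(J)$. The \emph{contingent context} of $\delta$ is
\[
Q_\delta=G_\delta\cup(F_\delta\cap L_{h_\delta}).
\]
\end{definition}

By Theorem~\ref{least}, both minima are attained by $N=C\nat(\Delta)$. More
precisely, $G_\delta=\min_N V_\delta$, and $h_\delta=d_N(J)$ for
$J\in G_\delta$.

\begin{theorem}
\label{context}
Let $\Delta$ be consistent, and write its members as
$\delta=P_\delta>A_\delta$. For every order $C$, the following uncontingent
revision is defined, and
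\[
C\nat(\Delta)=C\unc(\{Q_\delta>A_\delta\mid\delta\in\Delta\}).
\]
If $\Delta=\{P>A\}$, the context is $P\cap L_v$, the one in~\cite{Lib23}.
\end{theorem}

\begin{proof}
Let $N=C\nat(\Delta)$, and let $\Gamma$ be the set on the right. Its members
are $G_\delta\rhd(F_\delta\cap L_{h_\delta})$. Let $N(k_\delta)$ be the class
containing $G_\delta$. It strictly precedes $F_\delta$, so $N$ satisfies
$\Gamma^u$ and the revision is defined.

Fix a class $N(k)$ and let $S=N(<k)$. For each $\delta$, the three conditions
$V_\delta\cap S\neq\emptyset$, $G_\delta\subseteq S$ and $k_\delta<k$ are
equivalent. Therefore $\free_\Delta(S)\subseteq\free_{\Gamma^u}(S)$, and a
model $I$ that is only in the second set lies in
$F_\delta\setminus L_{h_\delta}$ for some $\delta$ with $k_\delta\ge k$. For
this $\delta$, the depth $h_\delta$ is at least the index of the models of
$N(k)$. So $c(I)$ is strictly greater than that index, and
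\[
{\textstyle\min_C}\,\free_{\Gamma^u}(S)
={\textstyle\min_C}\,\free_\Delta(S)=N(k).
\]
As this holds for all $k$, we have $N=C\nat(\Gamma^u)=C\unc(\Gamma)$.

For one conditional, \eqref{eq-nat} gives $G_\delta=V_\delta\cap L_v$ and
$h_\delta=v$. Hence $Q_\delta=P\cap L_v$.
\end{proof}

Contexts of the simpler form $P_\delta\cap L_{t_\delta}$ do not suffice. Let
$C=[I_0\mid I_1\mid I_2\mid I_3]$, and take the conditionals
$\{I_1,I_2\}\rhd\{I_0\}$ and $\{I_0\}\rhd\{I_1\}$. Natural revision gives
$[I_2\mid I_0\mid I_1\mid I_3]$. For $I_2$ to come first, both $I_0$ and $I_1$
have to wait. Each context must then contain the falsifier and a verifier. If
the first context has the simpler form, it contains $I_1$. Uncontingent
revision would require both $I_1<I_0$ and $I_0<I_1$.

The last theorem reduces a set to a sequence of single conditionals. The
\emph{quasi-conjunction}~\cite{Ada75} of a nonempty set of conditionals is
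$(\bigvee P_\delta)>\bigwedge(P_\delta\rightarrow A_\delta)$. Its falsifiers
are $\bigcup F_\delta$, and its verifiers are
$\bigcup V_\delta\setminus\bigcup F_\delta$.

\begin{theorem}
\label{sequence}
Let $\Delta$ be consistent, $C_0=C$ and $\Delta_0=\Delta$. While
$\Delta_i\neq\emptyset$, let $\gamma_i$ be its quasi-conjunction, let
$C_{i+1}=C_i\nat(\gamma_i)$, and let $\Delta_{i+1}$ be the set of the members
of $\Delta_i$ with no verifier in $\min_{C_i}V_{\gamma_i}$. Then each
$\gamma_i$ has a verifier, the process stops after $r\le|\Delta|$ steps, and
$C_r=C\nat(\Delta)$.
\end{theorem}

\begin{proof}
Let $N=C\nat(\Delta)$. We maintain the following invariant. For some $k$, with
$S=N(<k)$, the order $C_i$ consists of the first $k$ classes of $N$ followed by
$W\setminus S$ sorted as in $C$, and $\Delta_i$ consists of the members of
$\Delta$ with no verifier in $S$. It holds for $i=0$ with $k=0$.

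Assume it for $i$, with $\Delta_i\neq\emptyset$. No model of $S$ verifies a
member of $\Delta_i$. None falsifies one either, since $N$ satisfies $\Delta$.
Let $N(l)$ be the first class that contains a verifier of a member of
$\Delta_i$. For $k\le j\le l$, the models free after $N(<j)$ are the unplaced
ones outside $F_{\gamma_i}$. Thus $N(k),\ldots,N(l)$ list the models outside
$S\cup F_{\gamma_i}$ in the order of $C$, up to and including the first class
that meets $V_{\gamma_i}$. In particular $V_{\gamma_i}\neq\emptyset$, and
$\min_{C_i}V_{\gamma_i}=N(l)\cap V_{\gamma_i}$.

By~\eqref{eq-nat} applied to $C_i$, the order $C_{i+1}$ starts with
$N(0),\ldots,N(l)$ and sorts the rest as $C$ does. A model of $N(l)$ that
verifies a member of $\Delta_i$ also verifies $\gamma_i$. So $\Delta_{i+1}$
consists of the conditionals with no verifier in $N(<l+1)$, and is a proper
subset of $\Delta_i$. The invariant holds for $i+1$ with $l+1$ in place of $k$.

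When $\Delta_r=\emptyset$, all models outside $S$ are free, and $N$ sorts them
as $C$ does. Hence $C_r=N$.
\end{proof}

\end{document}
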